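# Rank-Based Endogeneity Corrections in Probit Models with a Slow First Stage: Lower Bounds and Rate-Optimal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrument-free probit model of Mayer and Wied (2024) is studied when the first stage is known only up to a polynomially small uniform error $\epsilon_n$, and the unknown cdf of the first-stage error has $k$ continuous derivatives. We determine the minimax rate for the coefficients near an identified model with nonzero endogeneity whose control function is smooth, with bounded derivatives and slope bounded away from zero. If that control function is nonlinear and the exogenous regressors shift the reduced-form index, the rate is $n^{-1/2}+\epsilon_n^{2k}$. If it is linear, so that identification rests on a nonlinear first stage, the rate is $n^{-1/2}+\epsilon_n^{2}$ for every $k$.

**Keywords:** Control function, residual ranks, minimax lower bound, higher-order orthogonality

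## 1 Introduction

Normal scores of first-stage residuals are widely used to correct for endogeneity when no instrument is available. The method goes back to Park and Gupta (2012), and Breitung, Mayer and Wied (2024) give its asymptotic theory for linear models.

Our point of departure is Mayer and Wied (2024), who carry the method over to the binary outcome model of Rivers and Vuong (1988). They obtain identification if either (a) the control function or (b) the first stage is nonlinear. They prove root-$n$ asymptotic normality under high-level conditions that linearise the normal scores in the first-stage error. Such linearisations are customarily justified by a first stage that converges faster than $n^{-1/4}$ (Newey, 1994).

We ask how far this requirement can be relaxed by any estimator. As in Balakrishnan, Kennedy and Wasserman (2023), the first stage is a black box, here with polynomially small uniform error $\epsilon_n$. The link is probit, and the error cdf ranges over a $C^k$ neighbourhood of a smooth reference law whose control function is bi-Lipschitz with bounded derivatives. Under endogeneity, the two sources of identification then lead to different answers.

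- Under (a), provided the exogenous regressors shift the reduced-form index, the local minimax rate is $n^{-1/2}+\epsilon_n^{2k}$. Root-$n$ estimation is possible if and only if $\epsilon_n=O(n^{-1/(4k)})$.
- Under (b) alone, the rate is $n^{-1/2}+\epsilon_n^2$ for every $k$.

Mayer and Wied's identification assumption asks for a continuous error density, which is the case $k=1$. There the rate $n^{-1/4}$ cannot be improved. Under (a), each further derivative lowers the requirement.

The closest earlier results concern higher-order orthogonality. In the partially linear model, Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) show that independent non-normal treatment noise permits slow nuisance estimates, whereas normal noise does not. Bonhomme, Jochmans and Weidner (2024) obtain orthogonality of any order when the form of the conditional likelihood is known. Evdokimov and Zeleneev (2023) estimate the moments of a small measurement error jointly with the parameters of a known smooth moment function. Our estimator borrows this last idea, as well as the polynomials used by Jin et al.

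The difficulty here is that the control function is itself a transform of the unknown error cdf, which the residuals reveal only in blurred form. This produces the exponent $2k$, which to our knowledge has no counterpart in that literature. The lower bound comes from a control function that oscillates on the scale of the blur.

Section 2 sets out the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Model, Identification, and Estimator

We observe $n$ independent copies of $(Y,D,Z)$ from

$$Y=1\{\alpha^\top Z+\beta D+\rho\, m(V)+E\ge 0\},\qquad D=\pi(Z)+V. \tag{1}$$

Here $Z$, $V$ and $E$ are independent, $E$ is standard normal, $V$ has a continuous cdf $G$ with mean zero, and $m=\Phi^{-1}\circ G$. The parameter of interest is $\theta=(\gamma^\top,\rho)^\top$ with $\gamma=(\alpha^\top,\beta)^\top$. The average structural function (ASF) is $x\mapsto\Phi(\bar\gamma^\top x)$, where $\bar\gamma=\gamma/\sqrt{1+\rho^2}$.

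All results are local to a reference point $(\theta_*,G_*,\pi_*)$, with $m_*=\Phi^{-1}\circ G_*$.

**Assumption 1.**

(i) $Z=(1,\tilde Z^\top)^\top$, where $\tilde Z$ has a fixed density on $[0,1]^d$ that is bounded and bounded away from zero.

(ii) $\pi_*$ is continuous, and $\theta_*$ is interior to a compact convex set $\Theta$.

(iii) $G_*$ has moments of all orders, and a positive $C^\infty$ density on a neighbourhood of a compact interval $I'$. We fix a nondegenerate compact interval $I$ in the interior of $I'$.

(iv) Either (a) $m_*$ is not affine on $I$, or (b) $\pi_*$ is not linear.

To go beyond $n^{-1/4}$, we use the following strengthening of (a).

**Assumption 2.** Condition (a) holds, $\rho_*\neq0$, and the reduced-form index $z\mapsto\alpha_*^\top z+\beta_*\pi_*(z)$ is not constant.

Let $\pi_n$ be a given function and let $\epsilon_n\to0$. If $\pi_n$ is estimated from an independent sample, we condition on that sample. Fix an integer $k\ge1$, a radius $\delta>0$ and a constant $\bar M>\max\{1,\int v^{4k}dG_*\}$. The class $\mathcal P_n$ consists of all triples $(\theta,G,\pi)$ in model (1) with

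$$|\theta-\theta_*|\le\delta,\qquad \|G-G_*\|_{C^k(I')}\le\delta,\qquad \int v^{4k}dG\le\bar M, \tag{2}$$

$$\|\pi-\pi_*\|_\infty\le\delta,\qquad \|\pi-\pi_n\|_\infty\le\epsilon_n. \tag{3}$$

Put $J=2k-1$ and $\Delta=\pi(Z)-\pi_n(Z)$, so that the residual is $R=D-\pi_n(Z)=V+\Delta$. The estimator has two ingredients.

The first is a moment function that would be insensitive to $\Delta$ if $G$ were known. Let $\chi$ be a $C^\infty$ function that is positive in the interior of $I$ and zero elsewhere. Let $w(r)$ be $\chi(r)$ times the vector of all monomials in $(\tilde Z,r)$ of degree at most $K$. Suppressing the dependence on $Z$ and $\theta$, define

$$t(r)=\alpha^\top Z+\beta\pi_n(Z)+\beta r,\qquad B(t,u)=\int_0^u\Phi(t+\rho\Phi^{-1}(x))\,dx,\qquad N(r,u)=w(r)B(t(r),u).$$

Let $Q$ be the distribution function of a signed measure of mass one, with moments $\mu_l(Q)=\int v^l dQ$. Define $M_j$ and the Appell polynomials $A_j$ by

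$$M_j(\theta,Q)=-\int_I(\partial_r^{j+1}N)(v,Q(v))\,dv,\qquad \sum_{j\ge0}A_j(r;Q)x^j=\frac{e^{rx}}{\sum_{l=0}^J\mu_l(Q)x^l/l!}.$$

In $M_j$, values of $Q$ are truncated to $[0,1]$. The moment function is

$$\psi(\theta,Q)=\Big(w(R)Y-\sum_{j=0}^JM_j(\theta,Q)A_j(R;Q),\ \ \mu_1(Q)\Big),$$

and $\Psi_n(\theta,Q)$ denotes its sample mean.

The second ingredient removes the blur from the ranks. With $G_n$ the empirical cdf of the residuals and $h=h_n$ a step size, let

$$G_{n,p}(v)=G_n(v)+\sum_{j=1}^Jp_j\{G_n(v-jh)-G_n(v)\},\qquad p\in\mathbb R^J.$$

The weights are estimated together with the coefficients:

$$(\theta_n,p_n)\in\arg\min\{|\Psi_n(\theta,G_{n,p})|:\ \theta\in\Theta,\ |p|\le1\}. \tag{4}$$

**Remark 1.** The residuals alone cannot separate $G$ from the blur, but the outcome can. Heuristically, first-stage noise of variance $\tau^2$ adds about $\rho^2\tau^2m'(v)^2$ to the variance of the latent error given $R=v$. This heteroskedasticity reveals $\tau^2$ unless $m$ is affine. Lemma 1 in the appendix makes this precise for every order.

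## 3 Asymptotic Theory and Lower Bounds

### 3.1 Rate and limiting distribution

Write $\theta_0$ for the true coefficient vector.

**Proposition 1.** *Suppose Assumption 1 holds and, if $k\ge2$, also Assumption 2. For every sufficiently large $K$ there are $\delta_0,C_0>0$ such that the following holds for $\delta\le\delta_0$.*

*(i) If $C_0\epsilon_n\le h\to0$, then $|\theta_n-\theta_0|=O_p(n^{-1/2}+h^{2k})$, uniformly over $\mathcal P_n$ and over $\pi_n$.*

*(ii) If $\epsilon_n=o(h)$, $nh^{4k}\to0$ and $nh^{4k-2}\to\infty$, then at every fixed triple belonging to all $\mathcal P_n$,*

$$\sqrt n(\theta_n-\theta_0)\to_d\mathcal N(0,\Sigma),$$

*with $\Sigma$ given in (A.5).*

A step size as in (ii) exists whenever $\epsilon_n=o(n^{-1/(4k)})$. Hence, if the true model satisfies Assumptions 1 and 2, any polynomial first-stage rate suffices: take the truth as the reference point and choose $k$ large. The conditions on $G_*$ hold, for example, for centred gamma laws. The degree $K$ is fixed and does not grow with $n$.

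### 3.2 Lower bounds

The lower bounds perturb the control function on the whole real line, so they need a global condition.

**Assumption 3.** $m_*\in C^\infty(\mathbb R)$, $\inf m_*'>0$, and each derivative of $m_*$ of order at least one is bounded.

Examples are the normal laws and the law with $m_*(v)=v+\tanh v$.

**Proposition 2.** *Suppose Assumptions 1 and 3 hold, $\rho_*\ne0$, $\|\pi_n-\pi_*\|_\infty\to0$, and $0<\epsilon_n\le n^{-a}$ for some $a>0$. Let $\vartheta$ be any coordinate of $\theta$ that is nonzero at $\theta_*$. For every $\delta>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\vartheta_n}\ \sup_{\mathcal P_n}\ \mathsf P\big(|\tilde\vartheta_n-\vartheta|\ge c\,(n^{-1/2}+\epsilon_n^{2k})\big)\ge\tfrac14,$$

*where the infimum is over all estimators. If $G_*$ is normal, the same holds with $\epsilon_n^2$ in place of $\epsilon_n^{2k}$.*

The construction adds to $m_*$ an oscillation with period of order $\epsilon_n$. The $C^k$ constraint allows an amplitude of order $\epsilon_n^k$. After blurring, the oscillation acts as independent normal noise in the outcome equation. Variance of order $\epsilon_n^{2k}$ can therefore be moved between $\rho m(V)$ and $E$ without detection.

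The upper bound matches. Apply Proposition 1 with $h=C_0\epsilon_n$, using the estimator for $k=1$ when $G_*$ is normal.

**Corollary 1.** *Under the conditions of Proposition 2 and for small $\delta$, the minimax rate in probability for $\theta$ over $\mathcal P_n$ is*

$$n^{-1/2}+\epsilon_n^{2k}\quad\text{under Assumption 2},\qquad\qquad n^{-1/2}+\epsilon_n^{2}\quad\text{if }G_*\text{ is normal}.$$

### 3.3 The average structural function

The alternatives behind the terms $\epsilon_n^{2k}$ and $\epsilon_n^2$ change $\rho$ and the scale of $\gamma$, but leave the ASF fixed. One might therefore hope that the ASF escapes the threshold $n^{-1/(4k)}$. It does not if inference is to be uniformly valid near exogeneity.

**Proposition 3.** *Suppose Assumptions 1 and 3 hold, $\beta_*=\rho_*=0$, $\pi_n=\pi_*$ is linear, and $\epsilon_n=n^{-a}$ with $0<a<1/(4k)$. Let $\delta>0$ and $0<\iota<\min\{a,1/4-ka\}$. For any sequence of tests of $\beta=0$ against $\beta=n^{-1/2+\iota}$, the sum of the two worst-case error probabilities over $\mathcal P_n$ has lower limit at least one.*

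In particular, the ASF slope $\beta/\sqrt{1+\rho^2}$ has no uniformly root-$n$ consistent estimator on this class, although the model is identified through (a).

### 3.4 Smooth first stages

The same distinction arises under conventional smoothness conditions. Let $\pi_*$ belong to the Hölder class $C^s$, $s>0$. Define $\mathcal H_s$ by (2) and $\|\pi-\pi_*\|_{C^s}\le\delta$. No preliminary estimate is now given.

**Proposition 4.** *Suppose Assumption 1 holds.*

*(i) Let $s>d/(4k-2)$, and let Assumption 2 hold if $k\ge2$. For small $\delta$, there is a uniformly root-$n$ consistent estimator of $\theta$ on $\mathcal H_s$.*

*(ii) Let Assumption 3 hold and $\rho_*\ne0$. If $s<d/(8k)$, or if $G_*$ is normal and $s<d/4$, there is no such estimator for any $\delta>0$.*

Under Assumptions 1–3, the smoothness required of the first stage is thus of order $d/k$. For $k\ge2$ it lies below the threshold $d/4$ familiar from Robins et al. (2009). With normal errors that barrier remains.

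## 4 Summary and Outlook

Corollary 1 gives the exact local minimax rate for the rank-based probit model with a black-box first stage. Under its conditions, a nonlinear control function lets smoothness of the error law compensate for a poor first stage, while a nonlinear first stage alone does not.

Several questions remain open. Proposition 4 locates the Hölder threshold under Assumptions 1–3 only within a factor of two. For $k\ge2$ we give no upper bound matching Proposition 3. We have not determined the minimax rate for the ASF under fixed endogeneity, and we make no efficiency claim for $\Sigma$. The data-driven choice of $K$ and $h$ is also left open.

## A Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on the member of $\mathcal P_n$, or, in the proof of Proposition 1, on $\pi_n$ or on small $\delta$.

We begin with identification. Until the end of Lemma 1, everything is evaluated at the reference point and stars are dropped from $\alpha,\beta,\rho,\pi,m$. Let $g=G_*'$, $W=(Z^\top,\pi(Z)+v,m(v))^\top$ and $q(t,v)=\Phi(t+\rho m(v))$. Put

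$$T_j=\partial_v^j(qg)-q\,g^{(j)}-(\partial_vq)\,g^{(j-1)},$$

where derivatives are taken at fixed $t$ and then evaluated at $t=\alpha^\top Z+\beta\pi(Z)+\beta v$. Define

$$\Psi_*(\theta)=\mathsf E\int w(v)\{\Phi(\theta_*^\top W)-\Phi(\theta^\top W)\}g(v)\,dv$$

and the linear map

$$\Gamma_*(e,b)=\Big(\mathsf E\int w(v)\Big\{-\phi(\theta_*^\top W)g(v)W^\top e+\sum_{j=1}^J(-1)^jb_jT_j\Big\}dv,\ \ b_1\Big).$$

**Lemma 1.** *Under the assumptions of Proposition 1 and for all large $K$, the map $\Gamma_*$ is injective and $|\Psi_*(\theta)|\ge c|\theta-\theta_*|$ on $\Theta$.*

**Proof.** By the Weierstrass theorem, a continuous function on $[0,1]^d\times I$ that is orthogonal to $w$ for every $K$ vanishes identically.

Next, $W^\top e\equiv0$ implies $e=0$. Indeed, both $e_\beta v+e_\rho m(v)$ and $e_\alpha^\top z+e_\beta\pi(z)$ are then constant. Either (a) or (b) gives $e_\beta=0$, and $e_\rho=0$ and $e_\alpha=0$ follow.

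Suppose $\Gamma_*(e,b)=0$ for every $K$. Then $b_1=0$ and

$$W^\top e=\sum_{j=2}^J(-1)^jb_j\frac{T_j}{\phi(\theta_*^\top W)g(v)}\quad\text{on }[0,1]^d\times I. \tag{A.1}$$

Put $x=\alpha^\top z+\beta\pi(z)$, so that $\theta_*^\top W=x+\beta v+\rho m(v)$. The ratio $\Phi^{(i)}/\phi$ is a polynomial of degree $i-1$ with leading coefficient $(-1)^{i-1}$. By the chain rule, the $j$th ratio in (A.1) is thus, for fixed $v$, a polynomial in $x$ of degree $j-1$ with leading coefficient $(-1)^{j-1}(\rho m'(v))^j$.

Suppose $j\ge2$ is the largest index with $b_j\neq0$. Then $k\ge2$, so Assumption 2 applies. Subtract (A.1) at two points $v,v'\in I$. The difference of the left sides does not depend on $z$, while $x$ ranges over a nondegenerate interval. Hence $m'(v)^j=m'(v')^j$. Since $m'>0$, this makes $m$ affine on $I$, a contradiction. Thus $b=0$, and then $e=0$. The kernels of $\Gamma_*$ decrease with $K$, so they are trivial for large $K$.

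For such $K$, the derivative of $\Psi_*$ at $\theta_*$ is injective. This gives the stated inequality on an open ball around $\theta_*$, and it persists when $K$ is increased. Outside the ball, the zero sets of $\Psi_*$ are compact and decrease with $K$. Their intersection is empty by the first two paragraphs, so they are empty for large $K$. $\square$

**Proof of Proposition 1.** Fix $K$ as in Lemma 1, and let $(\theta_0,G,\pi)\in\mathcal P_n$ be the truth. For small $\delta$, $G(I')$ lies in a fixed compact subset of $(0,1)$.

*Step 1: bias at the true cdf.* We have $\mathsf E[w(R)Y\mid Z]=M(\Delta)$, where for small $|x|$

$$M(x)=\int(\partial_uN)(v+x,G(v))\,dG(v)=-\int(\partial_rN)(v+x,G(v))\,dv.$$

The second equality holds because $v\mapsto N(v+x,G(v))$ is $C^1$ with compact support. Thus $M$ is smooth, with bounded derivatives, and $M^{(j)}(0)=M_j(\theta_0,G)$. The generating function gives $\mathsf E[A_j(R;G)\mid Z]=\Delta^j/j!$ for $j\le J$. By Taylor's theorem, $|\mathsf E\psi(\theta_0,G)|\le C\epsilon_n^{2k}$. Hence $\Psi_n(\theta_0,G)=O_p(n^{-1/2}+\epsilon_n^{2k})$.

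*Step 2: linearisation.* Let $\|Q\|=\sup_I|Q|+\max_{1\le l\le J}|\mu_l(Q)|$. On $\Theta\times\{\|Q-G\|\le c\}$, the function $\psi$ is twice continuously differentiable. It and its two derivatives are bounded by $C(1+|V|^J)$.

The derivative in $Q$ consists of an integral against a kernel on $I$ and a linear function of $J$ moments. The kernel and coefficients have bounded second moments. So the derivative of $\Psi_n$ at $(\theta_0,G)$ is within $O_p(n^{-1/2})$, in operator norm, of its expectation $(\Gamma_\theta,\dot\Psi)$. With probability tending to one, uniformly in $(\theta,Q)$,

$$\big|\Psi_n(\theta,Q)-\Psi_n(\theta_0,G)-\Gamma_\theta(\theta-\theta_0)-\dot\Psi[Q-G]\big|\le C(|\theta-\theta_0|^2+\|Q-G\|^2)+O_p(n^{-1}). \tag{A.2}$$

*Step 3: the effect of a shift.* Put $\Lambda(y)=\dot\Psi[G(\cdot-y)-G]$. For $Q=G+u\{G(\cdot-y)-G\}$ we have, modulo $x^{J+1}$,

$$\sum_j\mathsf E[A_j(R;Q)\mid Z]\,x^j=\frac{e^{\Delta x}}{1+u(e^{xy}-1)}.$$

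Differentiating at $u=0$ gives

$$\Lambda(y)=\Big(\int\varphi(v)\{G(v-y)-G(v)\}dv+\mathsf E\sum_{j=0}^JM_j(\theta_0,G)\frac{(\Delta+y)^j-\Delta^j}{j!},\ \ y\Big), \tag{A.3}$$

where

$$\varphi(v)=\mathsf E\sum_{j=0}^J\frac{\Delta^j}{j!}(\partial_u\partial_r^{j+1}N)(v,G(v)).$$

The function $\varphi$ is $C^k$ and supported in $I$. For $i,l\le k$ and small $|y|$,

$$\frac{d^{\,i+l}}{dy^{\,i+l}}\int\varphi(v)G(v-y)\,dv=(-1)^l\int\varphi^{(i)}(v)G^{(l)}(v-y)\,dv.$$

So $\Lambda$ has $2k$ bounded derivatives near zero, although $G$ has only $k$.

Let $\Gamma=(\Gamma_\theta,\Lambda'(0),\dots,\Lambda^{(J)}(0))$. These formulas show that $\Gamma$ is within $C(\delta+\epsilon_n)$ of its value at the reference point with $\pi_n=\pi_*$.

That value is $\Gamma_*$. To see this, note that at the reference point $M(x)=\int w(r)q(t(r),r-x)g(r-x)\,dr$. This yields the columns for $\theta$, and $M_j=(-1)^j\int w\,\partial_v^j(qg)\,dv$. Moreover,

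$$\varphi(v)=\mathsf E\Big[\frac{d}{dv}\{w(v)q(t(v),v)\}-w(v)\,\partial_vq\Big],$$

so integration by parts gives $\int\varphi\, G^{(j)}=-\mathsf E\int w\{qg^{(j)}+(\partial_vq)g^{(j-1)}\}$. By (A.3), the first block of $\Lambda^{(j)}(0)$ is $(-1)^j\mathsf E\int wT_j$, as required. Lemma 1 now gives $|\Gamma x|\ge c|x|$ for small $\delta$ and large $n$.

*Step 4: corrected ranks.* Let $\nu_p$ put mass $p_j$ at $jh$ and mass $1-\sum_jp_j$ at zero. Let $\nu$ be its convolution with the law of $\Delta$, and let $G_R$ be the cdf of $R$. Then

$$G_{n,p}=G*\nu+(G_n-G_R)*\nu_p.$$

The last term has norm $O_p(n^{-1/2})$ uniformly in $|p|\le1$, by the Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities.

The measure $\nu$ has mass one, bounded variation and support in $[-Ch,Ch]$. Put $b_j(p)=\int y^j\nu(dy)/j!$ for $1\le j\le J$. Taylor's theorem gives

$$\|G*\nu-G\|\le C(|b|+h^k),\qquad \dot\Psi[G*\nu-G]=\int\Lambda\,d\nu=\sum_{j=1}^J\Lambda^{(j)}(0)b_j+O(h^{2k}).$$

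With $x=(\theta-\theta_0,b(p))$, (A.2) becomes

$$\big|\Psi_n(\theta,G_{n,p})-\Psi_n(\theta_0,G)-\dot\Psi[(G_n-G_R)*\nu_p]-\Gamma x\big|\le C|x|^2+Ch^{2k}+O_p(n^{-1}). \tag{A.4}$$

The map $p\mapsto(j!\,h^{-j}b_j(p))_j$ is affine. Its coefficients are within $C\epsilon_n/h$ of those of the invertible Vandermonde map $p\mapsto(\sum_ll^jp_l)_j$. For $C_0$ large, $p\mapsto b(p)$ is therefore a bijection of $\mathbb R^J$ with

$$|p|\le C(\epsilon_n/h+h^{-J}|b(p)|),$$

and the point $p^0$ with $b(p^0)=0$ satisfies $|p^0|\le1$.

*Step 5: the rate.* By (A.4), the objective in (4) is $O_p(n^{-1/2}+h^{2k})$ at $(\theta_0,p^0)$, and hence at the minimiser.

We have $\sup_p\|G_{n,p}-G\|=o_p(1)$. The first block of $\mathsf E\psi(\theta,G)$ equals $\mathsf E[M_0(\theta_0,G)-M_0(\theta,G)]+O(\epsilon_n)$. The uniform law of large numbers for Lipschitz families thus gives

$$\sup_{\theta,p}|\Psi_n(\theta,G_{n,p})-(\Psi_*(\theta),0)|\le C\delta+o_p(1).$$

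By Lemma 1 and $|b(p_n)|\le Ch$, the vector $x_n=(\theta_n-\theta_0,b(p_n))$ satisfies $|x_n|\le C\delta+o_p(1)$. Returning to (A.4),

$$c|x_n|\le O_p(n^{-1/2}+h^{2k})+(C\delta+o_p(1))|x_n|.$$

For small $\delta$, this proves (i).

*Step 6: the limit.* Under (ii), $x_n=O_p(n^{-1/2})$. Any $x=O_p(n^{-1/2})$ corresponds to weights $p=o_p(1)$, by Step 4. Such $x$ is feasible with probability tending to one, and (A.4) reads

$$\Psi_n=\bar\psi_n+\Gamma x+o_p(n^{-1/2}),\qquad \bar\psi_n=\Psi_n(\theta_0,G)-\mathsf E\psi(\theta_0,G)+\dot\Psi[G_n-G_R].$$

Compare $x_n$ with $\tilde x=-(\Gamma^\top\Gamma)^{-1}\Gamma^\top\bar\psi_n$. Minimality and Pythagoras' theorem give $|\Gamma(x_n-\tilde x)|^2=o_p(n^{-1})$. The centred summands of $\bar\psi_n$ converge in $L^2$, and $\Gamma$ converges, to their values at $\pi_n=\pi$. The central limit theorem yields (ii), where $\Sigma$ is the $\theta$-block of

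$$(\Gamma^\top\Gamma)^{-1}\Gamma^\top\Omega\,\Gamma(\Gamma^\top\Gamma)^{-1},\qquad \Omega=\mathsf{var}\big[\psi(\theta_0,G)+\dot\Psi[1\{V\le\cdot\}-G]\big], \tag{A.5}$$

evaluated at $\pi_n=\pi$. $\square$

The lower bounds use two more lemmas. Fix an integer $L\ge2$, and let $\xi$ be the sum of $L+1$ independent variables uniform on $[-\omega/2,\omega/2]$. The first lemma is a form of the Strang–Fix property of B-splines (Strang and Fix, 1973).

**Lemma 2.** *Let $S(v,x)$ be smooth and 1-periodic in $x$, and put $\bar S(v)=\int_0^1S(v,x)\,dx$. Then*

$$\Big|\frac{d}{dr}\mathsf E\Big[S\Big(r-\xi,\frac{r-\xi}\omega\Big)-\bar S(r-\xi)\Big]\Big|\le C\omega^{L-1}\sup_{|v-r|\le(L+1)\omega/2,\ x}|\partial_v^LS(v,x)|.$$

**Proof.** Let $\xi'$ be the sum of the first $L$ uniform variables. Let $F(r)$ be the expectation above with $\xi'$ in place of $\xi$. Expand $S-\bar S$ in its first argument around $r$.

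The term of order $j<L$ is $(\xi')^j$ times a periodic function of $(r-\xi')/\omega$ with mean zero. Each monomial in the expansion of $(\xi')^j$ omits one of the $L$ variables, and integrating over that variable gives zero. Only the remainder of order $L$ contributes to $F$. The derivative in the lemma equals $\{F(r+\omega/2)-F(r-\omega/2)\}/\omega$, which gives the bound. $\square$

Write $\mathsf{TV}$ for total variation distance, and let $\mathsf N_1,\mathsf N_2$ be independent standard normal variables.

**Lemma 3.** *(i) There is a smooth 1-periodic function $f$ whose value $\zeta$ at an independent uniform point of $[0,1]$ has the same first $L$ moments as $\mathsf N_1$. Moreover,*

$$\mathsf{TV}(\mathsf N_1+x\zeta,\ \mathsf N_1+x\mathsf N_2)\le C|x|^L\quad\text{for all }x. \tag{A.6}$$

*(ii) For $0<\ell\le1$ there is a smooth random function $\xi(\cdot)$ on $\mathbb R^d$, bounded by $(L+1)\omega/2$, whose derivatives of order $j$ are bounded by $C_j\omega\ell^{-j}$. Its values at points that are pairwise more than $\ell$ apart in the maximum norm are independent copies of $\xi$.*

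**Proof.** (i) The $L$-point Gauss–Hermite rule has distinct nodes $x_i$ and positive weights, and it matches the first $L$ normal moments. Partition $\mathbb R/\mathbb Z$ into arcs whose lengths are these weights, and let $f_i$ be mollified indicators of the arcs.

Consider the polynomial map $y\mapsto(\int(\sum_iy_if_i)^j)_{1\le j\le L}$. As the mollification shrinks, its coefficients converge to those of the unmollified map. The Jacobian of the latter at $y=(x_i)$ is a nonsingular scaled Vandermonde matrix. By the implicit function theorem, some $f=\sum_iy_if_i$ matches the moments exactly.

For (A.6), expand $\phi(\cdot-x\zeta)$ and $\phi(\cdot-x\mathsf N_2)$ in $x$. The terms of order below $L$ agree in expectation, and the remainders have expected $L^1$ norm at most $C|x|^L$.

(ii) Take the $2^d$ grids of cubes of side $\ell$ with shifts in $\{0,\ell/2\}^d$. Every point lies in the concentric half-size cube of some cube in these grids. To each cube attach an independent bounded skew-symmetric matrix $\mathsf A$ such that $\exp\mathsf A$ is Haar distributed on $SO(3)$.

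On that cube use the rotation $\exp(\chi_1(z)\mathsf A)$. Here $\chi_1$ is a rescaled fixed bump function that equals one on the half-size cube and vanishes near the boundary. Multiply the rotations from the $2^d$ grids. At each point, one of these independent factors is Haar distributed, so the product is too. Its $(1,1)$ entry is a coordinate of a uniform point on the sphere, hence uniform on $[-1,1]$.

Add $L+1$ independent copies of this entry and multiply by $\omega/2$. Points more than $\ell$ apart share no cube, which gives independence. $\square$

**Proof of Proposition 2.** We use Le Cam's two-point method. Suppose two priors on $\mathcal P_n$ fix values of $\vartheta$ that are $2\kappa$ apart, and the resulting sample laws have distance $\mathsf{TV}\le1/2$. Then every estimator errs by at least $\kappa$ with probability at least $1/4$ somewhere in $\mathcal P_n$. It suffices to treat each term of the rate separately.

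*Step 1: the term $n^{-1/2}$.* Fix $G=G_*$ and $\pi=\pi_n$, and move $\vartheta$ by $cn^{-1/2}$. Since $\sqrt\Phi$ is Lipschitz, the squared Hellinger distance per observation is at most $Cc^2/n$. Small $c$ gives $\mathsf{TV}\le1/2$.

*Step 2: a reparametrisation.* Put

$$\bar U=\frac{\rho m(V)+E}{\sqrt{1+\rho^2}},\qquad \lambda=\frac{\rho}{\sqrt{1+\rho^2}}.$$

Then $(\bar U,m(V))$ is standard bivariate normal with correlation $\lambda$, and

$$Y=1\{\bar\gamma^\top(Z^\top,D)^\top+\bar U\ge0\},\qquad \theta=(\bar\gamma^\top,\lambda)^\top/\sqrt{1-\lambda^2}.$$

We keep $\bar\gamma=\bar\gamma_*$, so the data are the same function of $(Z,\bar U,R)$ under both priors. As $\lambda_*\ne0$, a small change in $\lambda$ changes $\vartheta$ by an amount of the same order. Choose $L$ with $a(L-1)>1$.

*Step 3: the two hypotheses.* Let $\omega=\epsilon_n/(L+1)$ and $\tau=c_0\omega^k$, with $c_0$ small. Under both hypotheses draw $\pi=\pi_n+\xi(\cdot)$ from Lemma 3(ii), with $\ell=o(n^{-2/d})$. The probability that two design points are within distance $\ell$ is at most $Cn^2\ell^d\to0$. Up to $o(1)$ in total variation, the observations are thus independent, with $R=V+\xi$ and $\xi$ independent of $(Z,\bar U,V)$.

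The null hypothesis uses $(m_*,\lambda_*)$. The alternative uses

$$m_1(v)=\sqrt{1+\tau^2}\,m_*(v)+\tau f(v/\omega),\qquad \lambda_1=\sqrt{1+\tau^2}\,\lambda_*.$$

For small $c_0$, $m_1$ is an increasing bijection of $\mathbb R$. On any fixed compact interval, $G_1=\Phi\circ m_1$ is within $Cc_0+o(1)$ of $G_*$ in $C^k$.

Also $|m_1^{-1}(x)-m_*^{-1}(x)|\le C\tau(1+|x|)$. So the moments of $G_1$ converge to those of $G_*$, and its mean is at most $C\tau\le\epsilon_n/2$ in absolute value. Moving this mean from $V$ into $\pi$ leaves the data unchanged. After that recentring, both priors are supported on $\mathcal P_n$ for large $n$.

*Step 4: their distance.* Under the alternative, the cdf of $V$ given $\bar U=u$ is $S(v,v/\omega)$, where

$$S(v,x)=\Phi\left(\frac{\sqrt{1+\tau^2}\,(m_*(v)-\lambda_*u)+\tau f(x)}{\sqrt{1-\lambda_1^2}}\right).$$

Assumption 3 gives $|\partial_v^LS|\le C\exp\{-c(m_*(v)-\lambda_*u)^2\}$. Integrating the bound of Lemma 2 over $r$ shows that replacing this cdf by $\bar S$ changes the conditional law of $R$ by at most $C\omega^{L-1}$ in total variation, uniformly in $u$.

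Now $\bar S$ is the cdf of

$$m_*^{-1}\left(\lambda_*u+\frac{\sqrt{1-\lambda_1^2}\,\mathsf N_1-\tau\zeta}{\sqrt{1+\tau^2}}\right).$$

By (A.6), replacing $\zeta$ by $\mathsf N_2$ costs at most $C\tau^L$. The result is exactly the conditional law of $V$ under the null, because

$$1-\lambda_1^2+\tau^2=(1+\tau^2)(1-\lambda_*^2).$$

The two sample laws therefore have $\mathsf{TV}\le Cn\epsilon_n^{L-1}+o(1)\to0$, while $|\lambda_1-\lambda_*|\asymp\tau^2\asymp\epsilon_n^{2k}$.

*Step 5: normal errors.* Let $G_*=\mathcal N(0,\sigma^2)$. We reduce the problem to variance estimation and match moments, as in Wang et al. (2008) and Shen et al. (2020).

Take a smooth compactly supported $\chi_2$ with $\sum_{j\in\mathbb Z^d}\chi_2^2(\cdot-j)=1$, and independent copies $\zeta_j$ of $\zeta$. The null is $(\lambda_*,G_*,\pi_n)$. For new values of $\tau\to0$ and $\ell$ with $n\ell^d\le1$, the alternative is

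$$G_1=\mathcal N(0,\sigma^2-\tau^2),\qquad\lambda_1=\frac{\lambda_*\sigma}{\sqrt{\sigma^2-\tau^2}},\qquad \pi=\pi_n+\tau\sum_j\zeta_j\chi_2(\tilde z/\ell-j).$$

Condition on the design. Under both hypotheses, the vector $(R_i-\lambda_*\sigma\bar U_i)_{i\le n}$ is independent of the $\bar U_i$. Put $\sigma_0^2=\sigma^2(1-\lambda_*^2)$. Under the null, the vector is $\mathcal N(0,\sigma_0^2I_n)$. Under the alternative, it is $\tau\sum_j\zeta_j\mathbf x_j$ plus an independent $\mathcal N(0,(\sigma_0^2-\tau^2)I_n)$ vector, where $\mathbf x_j=(\chi_2(\tilde Z_i/\ell-j))_i$.

Replace the $\zeta_j$ by standard normal variables one at a time. By (A.6), applied in the direction $\mathbf x_j$, the total cost is at most $C\tau^L\sum_j|\mathbf x_j|^L$. Each $|\mathbf x_j|^2$ is bounded by a binomial count with mean at most $Cn\ell^d\le C$, and these means sum to at most $Cn$. The expected cost is thus at most $Cn\tau^L$.

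After the replacement, the vector is $\mathcal N(0,\sigma_0^2I_n+\tau^2\mathbf K)$. The matrix $\mathbf K$ has zero diagonal and entries bounded by one. Its entries vanish for pairs more than $C\ell$ apart, so $\mathsf E\|\mathbf K\|_F^2\le Cn^2\ell^d$. Pinsker's inequality bounds the distance between the two normal laws by $C\tau^2\|\mathbf K\|_F$ when this quantity is small, and the bound is trivial otherwise. Altogether,

$$\mathsf{TV}\le Cn\tau^L+C\tau^2n\ell^{d/2}. \tag{A.7}$$

Take $\tau=c_0\epsilon_n$ and $\ell=n^{-2/d}$. Both priors are then supported on $\mathcal P_n$ for large $n$, the bound (A.7) tends to zero, and $|\lambda_1-\lambda_*|\asymp\epsilon_n^2$. $\square$

**Proof of Proposition 3.** Use $L$, $\omega$, $\tau=c_0\omega^k$ and the random first stage from Steps 2 and 3 above. Write $G,g,m$ for the reference functions, and let $\tilde O$ hide powers of $\log n$. Set

$$\beta_1=n^{-1/2+\iota},\qquad\rho=2\beta_1/\tau^2.$$

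By the choice of $\iota$, both $\rho$ and $\sqrt n\,\beta_1(\rho+\epsilon_n)$ tend to zero at a polynomial rate.

*Step 1: the two hypotheses.* Let $\kappa(v)=\int_v^\infty xg(x)\,dx=-\int_{-\infty}^vxg(x)\,dx>0$. Since $g=\phi(m)m'$ and $m(x)/x\asymp1$ in both tails, we have $\kappa\asymp\phi(m)\asymp g$.

Let $\mathcal A$ be $\sqrt{\kappa\,\phi(m)}$ times a smooth cutoff that equals one for $|v|\le2\log n$ and zero for $|v|\ge3\log n$. Then $\mathcal A\le Cg$. On $|v|\le3\log n$, every derivative of $\mathcal A$ and of $g$ is $\tilde O(g)$. Put

$$G_1(v)=G(v)+\tau\mathcal A(v)f(v/\omega).$$

For small $c_0$ and large $n$, its density lies between $g/2$ and $2g$. Its $C^k$ distance from $G$ on fixed compact intervals is at most $Cc_0$, and its moments differ from those of $G$ by $O(\tau)$. After recentring as before, it is admissible.

The null uses $G$ and $\theta=(\alpha_*^\top,0,\rho)^\top$. The alternative uses $G_1$, the same $\rho$, $\beta=\beta_1$, and the $\alpha$ defined by $\alpha^\top z=\alpha_*^\top z-\beta_1\pi_*(z)$. With $t=\alpha_*^\top Z$, the term $\alpha^\top Z+\beta D$ equals $t$ under the null and $t+\beta_1R$ under the alternative.

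*Step 2: their distance.* Condition on $Z$ and let $|r|\le\log n$. For $|v-r|\le\epsilon_n$ we have $g(v)\asymp g(r)$. By Lemma 2, the two densities of $R$ at $r$ differ by $\tilde O(\omega^{L-1}g(r))$.

Under the alternative, the joint density of $(Y,R)$ at $(1,r)$ is

$$\frac{\partial}{\partial r}\mathsf E\,S\Big(r-\xi,\frac{r-\xi}{\omega}\Big),\qquad S(v,x)=B\big(y,\ G(v)+\tau\mathcal A(v)f(x)\big),$$

where $y$ is held fixed in the derivative and then set to $t+\beta_1r$.

If $|u-G(v)|\le C\tau g(v)$, then $\Phi^{-1}(u)=m(v)+O(\tau)$ and $\phi(\Phi^{-1}(u))\asymp g(v)$. Moreover,

$$|\partial_uB|\le1,\qquad\partial_u^2B=\frac{\rho\,\phi(y+\rho\Phi^{-1}(u))}{\phi(\Phi^{-1}(u))},\qquad\partial_u^jB=\tilde O(\rho g^{1-j})\quad(j\ge2).$$

Hence $\partial_v^LS=\tilde O(g)$. By Lemma 2, the joint density is $\mathsf E\bar S'(r-\xi)+\tilde O(\omega^{L-1}g(r))$.

Since $\int_0^1 f=0$ and $\int_0^1 f^2=1$, Taylor's theorem in $u$ gives

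$$\bar S(v)=B(y,G(v))+\beta_1\kappa(v)\phi(y+\rho m(v))+\mathrm{rem}(v),\qquad \mathrm{rem}'=\tilde O(\rho\tau^3g).$$

Using $\kappa'(v)=-vg(v)$, and then $y=t+\beta_1r$ and $|v-r|\le\epsilon_n$, we obtain

$$\begin{aligned}\bar S'(v)&=g(v)\big\{\Phi(y+\rho m(v))-\beta_1v\,\phi(y+\rho m(v))+\tilde O(\beta_1(\rho+\tau))\big\}\\&=g(v)\big\{\Phi(t+\rho m(v))+\tilde O(\beta_1(\rho+\epsilon_n))\big\}.\end{aligned}$$

The leading term, averaged over $v=r-\xi$, is the joint density under the null.

Under the null, the joint densities at $(0,r)$ and $(1,r)$ are both of order $g(r)$. So the likelihood ratio is $1+o(n^{-1/2})$, uniformly on $\{|R|\le\log n\}$. The complement has probability $o(n^{-1})$ under both hypotheses. The squared Hellinger distance per observation is therefore $o(n^{-1})$, and the total variation distance between the sample laws tends to zero. $\square$

**Proof of Proposition 4.** (i) Choose $\kappa$ with $d/(4ks)<\kappa<1-1/(2k)$. On one half of the sample, regress $D$ on polynomials of degree $\lceil s\rceil-1$ within cubes of side $\ell\asymp n^{-\kappa/d}$ (compare Stone, 1982).

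By Bernstein's inequality, the eigenvalues of all rescaled Gram matrices are bounded and bounded away from zero with probability tending to one. Let $T=n^{1/(4k)}\log n$. By (2), $\max_i|V_i|\le T$ with probability tending to one, and truncation at $T$ changes the mean of $V$ by $O(T^{1-4k})$. A second application of Bernstein's inequality gives, uniformly over $\mathcal H_s$,

$$\|\pi_n-\pi\|_\infty=O_p\Big(\ell^s+\sqrt{\frac{\log n}{n\ell^d}}+\frac{T\log n}{n\ell^d}+T^{1-4k}\Big)=o_p(n^{-1/(4k)}).$$

Apply Proposition 1(i) to the other half, with $\epsilon_n=n^{-1/(4k)}$ and $h=C_0\epsilon_n$.

(ii) If $s<d/(8k)$, choose $2s/d<a<1/(4k)$ and $2/d<a'<a/s$. Use Steps 2–4 of the proof of Proposition 2 with $\pi_n=\pi_*$, $\epsilon_n=n^{-a}$ and $\ell=n^{-a'}$. By Lemma 3(ii), $\|\pi-\pi_*\|_{C^s}\le C\epsilon_n\ell^{-s}\to0$. Both priors are thus supported on $\mathcal H_s$ for large $n$, and they separate $\rho$ by order $n^{-2ka}\gg n^{-1/2}$.

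If $G_*$ is normal and $s<d/4$, use Step 5 with $\pi_n=\pi_*$, $\ell=n^{-2/(4s+d)}$, $\tau=c_0\ell^s$ and $L$ large. Then $n\ell^d\le1$, $\|\pi-\pi_*\|_{C^s}\le Cc_0$, and (A.7) is at most $Cc_0^2+o(1)$. For small $c_0$, Le Cam's method applies with a separation of order $n^{-4s/(4s+d)}\gg n^{-1/2}$. $\square$
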